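# Meta-analysis of median survival times when the median is not reached

Claude

*Autonomous unpublished manuscript*

## Abstract

A study with short follow-up may report its median survival time, or the upper confidence limit, as "not reached". Inverse-variance methods drop the studies without a median. The dropped medians tend to be the large ones, so the pooled median is biased. We ask whether this bias can be removed when neither the follow-up times nor the number of dropped studies is known. It can, by using which upper limits are missing. We work in the normal random effects model, with unobserved follow-up times that are independent of the estimates and otherwise arbitrary. A logistic regression that separates the reported upper limits from the reported medians gives asymptotically normal estimators of the pooled median and the between-study variance. We show that the minimax mean squared error from $N$ studies, in units of the total variance, has order $1/(N\sqrt{1-I^2}+\log N)$. No method based only on the reached medians and their standard errors can improve on $1/\log N$, even if it is given the true standard errors. We derive the model from the Kaplan-Meier estimator and extend the method to differences and ratios of medians with unknown baselines.

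## 1 Introduction

For many time-to-event studies, the only usable summary is a Kaplan-Meier median with a confidence interval. McGrath et al. [1] showed how to pool such summaries. They proved that the width of the Brookmeyer-Crowley interval [2] yields a consistent standard error. In their simulations with moderately large studies, the resulting inverse-variance analysis was close to a benchmark that uses the true standard errors.

Their theory requires follow-up to extend beyond the median. Otherwise the upper limit, or the median itself, may be reported as not reached (NR). For a missing upper limit, Remark 2 of [1] recovers the standard error from the lower half of the interval. A study with no median cannot be used.

Dropping such studies selects on the outcome, because a median is reported only if it falls before the end of follow-up. If the ends of follow-up were known, one could use a truncated normal likelihood. However, they are not part of the summary, and they vary between studies. The resulting selection function is unknown and may depend on study size.

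In this work, we ask what a missing upper limit says about the medians that were never reported. Our starting point is that an upper limit equal to $u$ and a median equal to $u$ are reported under the same condition, namely that follow-up reaches $u$. The selection function therefore cancels when the two kinds of number are compared. We use this to identify the random effects distribution and to construct an estimator. We then determine the minimax rate over all procedures, and show that every procedure using only reached medians and standard errors has at best a logarithmic rate. To our knowledge, no earlier method corrects this bias from the reported medians and intervals alone.

## 2 Methods

### 2.1 Standard meta-analytic methods under limited follow-up

Let $z=z_{1-\alpha/2}$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $i=1,\dots,N$, let $X_i$ be the median that study $i$ would report with enough follow-up. As usual, we assume

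$$X_i\sim \mathrm{Normal}(\theta,s_i^2),\qquad s_i^2=\sigma_i^2+\tau^2 .$$

Here $\theta$ is the pooled median, $\sigma_i$ is the within-study standard error, and $\tau^2$ is the between-study variance.

Put $\ell_i=z\sigma_i$, and let $\nu_i\in[-\infty,\infty]$ be the unobserved end of follow-up. Infinite values stand for very short or very long follow-up. Of the three numbers

$$X_i-\ell_i,\qquad X_i,\qquad X_i+\ell_i, \tag{1}$$

the study reports those that are at most $\nu_i$ and reports NR for the others. Studies are independent, and $\nu_i$ is independent of $X_i$. The distribution of $\nu_i$ may depend on $i$ in any way. In particular, the $\nu_i$ may be arbitrary constants. We write

$$A_i=1\{X_i\le\nu_i\},\qquad B_i=1\{X_i+\ell_i\le\nu_i\},\qquad R_i(u)=P(\nu_i\ge u).$$

When $A_i=1$, the report determines $\sigma_i$. The approach of [1] therefore coincides with its benchmark in this model. Both are biased downward, since

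$$E\{A_i(X_i-\theta)\}=-s_i\,E\,\phi\{(\nu_i-\theta)/s_i\}. \tag{2}$$

### 2.2 Logistic approach

#### 2.2.1 Study level

We first show that (1) describes Kaplan-Meier reports. Consider $n$ independent participants with hazard $h$, survival function $S$, and median $m$. Their dropout times are independent of their event times and have a continuous survival function $G$. Assume that, for some $\gamma>0$, $h$ is Lipschitz on $[0,m+\gamma]$, $h(m)>0$, and $G(m+\gamma)>0$.

Let $L_n$, $\hat m_n$, and $U_n$ be the first times at which the lower pointwise limit, the Kaplan-Meier curve, and the upper pointwise limit are at most $1/2$. We code NR as $+\infty$. The pointwise limits use Greenwood's formula on the plain, log, or log-minus-log scale.

**Proposition 1.**

(a) *Fixed duration.* Suppose each participant is followed until time $\nu$ at most, and put
$$\sigma_n^2=\frac1{nh(m)^2}\int_0^m\frac{h(t)}{S(t)G(t)}\,dt .$$
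The report is obtained from the report with $\nu=\infty$ by replacing entries greater than $\nu$ with NR. The report with $\nu=\infty$ can be coupled with a standard normal $Z$ so that, with probability $1-O(n^{-2})$, its entries are within $O(\sigma_n n^{-1/4}\log n)$ of those of $m+\sigma_n(Z-z,Z,Z+z)$.

(b) *Staggered entry.* Suppose instead that each participant has an independent administrative censoring time, uniform on $[\nu_n-a,\nu_n]$, where $0<a<m$. Put
$$\sigma_n^2=\frac{a\log n}{nh(m)G(m)},$$
and suppose $(\nu_n-m)/\sigma_n\to x_0\in\mathbb R$. Then $\{(L_n,\hat m_n,U_n)-m\}/\sigma_n$ converges in distribution to $(Z-z,Z,Z+z)$ with entries greater than $x_0$ replaced by NR.

All proofs are in the Supplementary Material. In both designs, the error of the estimated curve is nearly constant within a few standard errors of $m$. One normal variable therefore determines all three crossings.

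#### 2.2.2 Meta-analytic level

**Identification.** Let $p_i$ be the density of $X_i$. At the point $u$, the reported median has subdensity $p_i(u)R_i(u)$. The reported upper limit has subdensity $p_i(u-\ell_i)R_i(u)$. Their ratio does not involve follow-up. This is enough for identification even when the random effects are not normal.

**Proposition 2.** Let $X$ have distribution $\Pi*\mathrm{Normal}(0,\sigma^2)$, with $\sigma>0$ known and $\Pi$ arbitrary. Let $\nu$ be independent of $X$, with an unknown distribution such that $P(A=1)>0$. Then the distribution of $(X,B)$ given $A=1$ determines $\Pi$. The distribution of $(A,AX)$ does not in general determine even the mean of $\Pi$.

**Estimation.** Return to normal random effects and write $\eta=(\theta,\tau^2)$. The log ratio of the two subdensities is linear in $u$:

$$\lambda_i(u;\eta)=\frac{\ell_i(u-\theta-\ell_i/2)}{\sigma_i^2+\tau^2}. \tag{3}$$

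Label each reported median 0 and each reported upper limit 1, and fit a logistic regression with log odds (3). That is, let $\hat\eta=(\hat\theta,\hat\tau^2)$ minimize $\sum_i\rho_i(\eta)$, where

$$\rho_i(\eta)=A_i\log\{1+e^{\lambda_i(X_i;\eta)}\}+B_i\log\{1+e^{-\lambda_i(X_i+\ell_i;\eta)}\}. \tag{4}$$

Studies without a median contribute zero, so their number need not be known. The two records from a study are dependent, so we use the sandwich covariance estimator, evaluated at $\hat\eta$:

$$\hat\Sigma=\Big(\sum_i\nabla^2\rho_i\Big)^{-1}\Big(\sum_i\nabla\rho_i\nabla\rho_i^\top\Big)\Big(\sum_i\nabla^2\rho_i\Big)^{-1}.$$

To state the results, we measure time in units comparable to the total standard deviation. For a fixed $K\ge8$ and some $\epsilon\in(0,1]$, we assume:

- **(A)** $|\theta|\le K$, $\ \epsilon\le\sigma_i\le K\epsilon$ for all $i$, and $K^{-1}\le\epsilon^2+\tau^2\le K$.
- **(B)** $N^{-1}\sum_iP(\nu_i\ge\theta-K)\ge K^{-1}$.

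Under (A), $\epsilon$ has the order of $\sqrt{1-I^2}$, where $I^2$ is the share of the total variance due to heterogeneity. Condition (B) does not require any study to be followed as far as $\theta$.

We minimize over the rectangle
$$\mathcal E=\{\eta:|\theta|\le2K,\ (2K)^{-1}\le\epsilon^2+\tau^2\le2K\}.$$
It may include negative values of $\tau^2$, so a true value $\tau^2=0$ is an interior point. From here on, $c$ and $C$ are positive constants depending only on $K$ and $z$, and on the two intervals in part (b) below when they are used.

**Proposition 3.** Assume (A) and (B).

(a) For every $N$, $\ E|\hat\eta-\eta|^2\le C/(N\epsilon)$.

(b) Let $N\epsilon\to\infty$. Suppose that either $\epsilon$ is bounded away from zero, or there are two fixed disjoint compact intervals that each contain an expected fraction at least $K^{-1}$ of the $\nu_i$. Then $\hat\Sigma^{-1/2}(\hat\eta-\eta)$ converges in distribution to a standard bivariate normal vector.

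(c) Suppose each number in (1) is perturbed before it is compared with $\nu_i$, and that with probability tending to one all perturbations are at most $\delta\epsilon$ in absolute value. Compute (4) from the perturbed reports, taking $\ell_i=z\sigma_i$ to be the median minus the lower limit. If $N\epsilon\delta^2\to0$, then (b) still holds.

The main point of the proof is that the two terms of (4) nearly cancel in the score unless $A_i\ne B_i$, an event of probability $O(\epsilon)$.

*Remark 1.* Propositions 1(a) and 3(c) together give valid confidence intervals from actual Kaplan-Meier reports. For fixed-duration studies of size of order $n$ that satisfy the assumptions of Proposition 1 uniformly, the additional requirement is $N\epsilon=o(\sqrt n/\log^2n)$. This covers the common effect model. On the log scale, it also covers random effects of bounded variance that rescale the event and dropout times.

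**Optimality.** Let $\mathcal R$ be the minimax value of $E(\tilde\theta-\theta)^2$ over all models satisfying (A) and (B). The estimator $\tilde\theta$ may use all $N$ reports, including the lower limits of studies without a median. Let $\mathcal R_0$ be the corresponding value for estimators that use only $(\sigma_i,A_i,A_iX_i)_{i\le N}$.

**Proposition 4.** For all $N\ge2$ and $\epsilon\in(0,1]$,

$$\frac{c}{N\epsilon+\log N}\le\mathcal R\le\frac{C}{N\epsilon+\log N},\qquad\text{whereas}\qquad \mathcal R_0\ge\frac{c}{\log N}.$$

The lower bounds come from increasing $\theta$ and shortening follow-up so that the distribution of the reported medians hardly changes. The two models can then be told apart only through the rate at which follow-up ends inside a confidence interval.

The logistic estimator is thus rate optimal whenever $N\epsilon\ge\log N$. If $I^2$ is bounded away from one, unknown follow-up costs only a constant factor relative to complete reports. The bound on $\mathcal R_0$ applies to inverse-variance weighting with true standard errors, and to any selection model fitted to the medians and standard errors, even when the number of dropped studies is known.

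*Remark 2.* If $\tau>0$ is fixed and $\sigma_i$ has order $n^{-1/2}$, the minimax risk has order $\min(\sqrt n/N,1/\log N)$. Larger primary studies make the problem harder in this model, because their narrower intervals are less likely to contain the end of follow-up.

**Differences and ratios.** Suppose study $i$ has two independent groups with true medians $m_{ij}$, estimates $X_{ij}\sim\mathrm{Normal}(m_{ij},\sigma_{ij}^2)$, and a shared end of follow-up $\nu_i$. Put
$$\sigma_i^2=\sigma_{i1}^2+\sigma_{i2}^2,\qquad w_{ij}=\sigma_{ij}^2/\sigma_i^2,\qquad \mu_i=w_{i2}m_{i1}+w_{i1}m_{i2}.$$

We assume $m_{i1}-m_{i2}\sim\mathrm{Normal}(\theta,\tau^2)$. This difference, the sampling errors, and the pair $(\mu_i,\nu_i)$ are mutually independent. The baseline $\mu_i$ needs no model, and follow-up may depend on it in any way. In a common effect analysis, the baselines and follow-up times may be arbitrary constants.

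Let $D_{i1}=-D_{i2}=X_{i1}-X_{i2}$ and $\ell_{ij}=z\sigma_{ij}/w_{ij}$, and define

$$A_{ij}=1\{X_{ij}\le\nu_i,\ D_{ij}\ge\ell_{ij}-z\sigma_{ij}\},\qquad B_{ij}=1\{X_{ij}+z\sigma_{ij}\le\nu_i,\ D_{ij}\ge-z\sigma_{ij}\}.$$

These indicators vanish unless both medians are reached, and they can be computed from the report. Let $\rho_{ij}$ be (4) with $(D_{ij},\ell_{ij},A_{ij},B_{ij})$ in place of $(X_i,\ell_i,A_i,B_i)$, and with $-\theta$ in place of $\theta$ when $j=2$. Set $\rho_i=\rho_{i1}+\rho_{i2}$.

**Proposition 5.** Assume (A) with $\sigma_{ij}$ in place of $\sigma_i$, and assume $N^{-1}\sum_iP(\nu_i\ge\mu_i+K^{-1})\ge K^{-1}$. Then $E|\hat\eta-\eta|^2\le C/(N\epsilon)$. If $N\to\infty$ and $\epsilon$ is bounded away from zero, the normal limit in Proposition 3(b) also holds.

For the ratio of medians, the same model and method are applied to the logarithms of the reported numbers.

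## 3 Numerical illustration

Consider a common effect analysis, with $\tau^2$ fixed at zero, $\sigma_i=\sigma$, and $\nu_i=\theta+x\sigma$. Put
$$\pi(u)=\frac1{1+e^{z^2/2-zu}},\qquad J_1=\int_{-\infty}^x\phi(u)\pi(u)\,du,\qquad J_2=\int_{-\infty}^{x-z}\phi(u)\pi(u)\pi(-u)\,du .$$

In standard units, the score is proportional to $A\pi(X)-B\{1-\pi(X+z)\}$. Using $\phi(u-z)\{1-\pi(u)\}=\phi(u)\pi(u)$, this has variance $J_1-2J_2$ and expected slope $-zJ_1$. With $N'$ reached medians, $\sqrt{N'}(\hat\theta-\theta)/\sigma$ therefore has asymptotic variance $\Phi(x)(J_1-2J_2)/(zJ_1)^2$.

Table 1 evaluates this by quadrature for 95% intervals. It also gives the inverse-variance bias implied by (2), and the standard deviation of the truncated normal maximum likelihood estimator that knows each $\nu_i$.

**Table 1.** Asymptotic bias in units of $\sigma$, and standard deviations (SD) in units of $\sigma/\sqrt{N'}$.

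| $x$ | Medians NR | Upper limits NR among reached medians | Inverse-variance bias | SD, logistic | SD, follow-up known |
|---|---|---|---|---|---|
| 0 | 50% | 95% | −0.80 | 2.37 | 1.66 |
| 1 | 16% | 80% | −0.29 | 1.35 | 1.26 |
| 2 | 2% | 47% | −0.06 | 1.07 | 1.06 |
| ∞ | 0% | 0% | 0 | 1.01 | 1.00 |

With $x=1$ and 20 reached medians, the inverse-variance bias is about 1.3 nominal standard errors. When nothing is missing, the logistic estimator has efficiency 98.9%.

## 4 Discussion

Replacing a confidence interval by a standard error discards whether its upper limit was reached. With unknown follow-up and $I^2$ bounded away from one, this indicator improves the attainable mean squared error from at best $1/\log N$ to $1/N$.

### 4.1 Related methods

The closest work is [1]. Proposition 1 extends its study-level result to the end of follow-up by standard martingale methods [3]. The behavior of the Kaplan-Meier curve near that endpoint was studied by Gill [4] and by Chen and Lo [5]. The method of Okuda et al. [6] pools medians using sample sizes and does not model unreached medians. Studies with short follow-up can be included when survival curves or survival probabilities are available [7, 8].

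Selection models for publication bias usually specify the form of the selection function [9]. Andrews and Kasy [10] identify it nonparametrically. They use either replication studies, or variation in standard errors when selection acts through the $z$-statistic. Their comparison of two densities is close in spirit to ours. Here neither replications nor variation in standard errors is needed.

Classical methods for random truncation observe the truncation time [11]. Kontonis et al. [12] estimate a normal distribution under unknown truncation, with one truncation set shared by all observations. In our setting each study has its own threshold.

Cancelling an unknown factor by logistic regression comes from case-control analysis [13]. Contrasting a sample with a perturbed copy of itself is the idea of conditional noise-contrastive estimation [14], where it removes a normalizing constant. Here it removes an unknown function, because the primary study has already passed the shifted copy through the same selection. The $\log N$ term in Proposition 4 is an instance of identification at infinity [15].

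### 4.2 Limitations and future work

Follow-up must be independent of the sampling error and of the random effect being pooled. Event-driven stopping can violate this. A missing upper limit must also reflect follow-up rather than an omission in reporting.

The rates are proved in model (1), with normal random effects and a bounded parameter range, and we have not determined the optimal constants. For staggered entry we prove only convergence in distribution. The logarithm in its normalization suggests that the approximation may be slow. Table 1 is asymptotic, and we have not assessed small samples by simulation.

### 4.3 Conclusions and recommendations

Reviewers should keep studies that report a median without an upper limit, and should record which limits were not reached. When such studies are common and the independence assumption is credible, the logistic estimate can be reported alongside the inverse-variance estimate. It needs no further data extraction.

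# Supplementary Material

## S1 Proof of Proposition 1

### S1.1 Preliminaries

In this section, constants depend on $z$ and on the bounds in the assumptions of Proposition 1.

Let $Y(t)$ be the number at risk, $y(t)=EY(t)/n$, and $\Lambda(t)=\int_0^th$. Let $\bar M$ be the event count minus its compensator $\int Y\,d\Lambda$. While $Y>0$, the Nelson-Aalen error is the martingale $M=\hat\Lambda-\Lambda=\int d\bar M/Y$, with predictable variation $\int d\Lambda/Y$.

Put $\beta=h(m)\sigma_n$ and $\hat H=-\log\hat S$. Let $\hat v(t)$ be the sum of $1/\{Y(Y-1)\}$ over events up to time $t$. While $Y\ge2$, termwise comparison gives
$$0\le\hat H-\hat\Lambda\le\hat v,\qquad \hat v^{1/2}\le2\hat H .$$

Index the lower, central, and upper curves by $j=-1,0,1$. Depending on the scale, curve $j$ is
$$\hat S(1+jz\hat v^{1/2}),\qquad \hat S\exp(jz\hat v^{1/2}),\qquad\text{or}\qquad \exp\{-\hat H\exp(-jz\hat v^{1/2}/\hat H)\}.$$
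For small $\hat v$, minus its logarithm is $\hat H-jz\hat v^{1/2}+O(\hat v)$. For the third formula this holds where $\hat H\ge e^{-2z}/2$. Elsewhere that curve exceeds $1/2$, because $\hat v^{1/2}\le2\hat H$.

Suppose that, for $t=m+\sigma_nx$ and all $x\in[-k,k']$,
$$|\hat H(t)-\log2-\beta(x-Z)|+|\hat v(t)^{1/2}-\beta|\le\beta\delta, \tag{S1}$$
where $\delta\ge\beta$ is small and $Z\ge-k+z+1$. On this range, curve $j$ is above $1/2$ for $x<Z+jz-C\delta$ and below $1/2$ for $x>Z+jz+C\delta$. There is no crossing before $x=-k$, since $\hat H+z\hat v^{1/2}+C\hat v$ is nondecreasing and is less than $\log2$ there. It therefore suffices to establish (S1).

We use two published bounds.

- A martingale starting at zero, with jumps bounded by $b$, exceeds $x$ in absolute value while its predictable variation is at most $V$ with probability at most $2\exp\{-x^2/(2V+2bx)\}$ [16].
- A sum of $n\ge2$ independent centered variables bounded by $b$ can be coupled with a centered normal variable of the same variance so that they differ by at most $Cb\log n$ with probability at least $1-n^{-2}$ [17].

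### S1.2 Proof of (a)

Censoring at $\nu$ leaves the curves unchanged on $[0,\nu]$ and prevents later crossings. This proves the first statement.

Now take $\nu=\infty$. Each bound below holds with probability $1-O(n^{-2})$. By the Dvoretzky-Kiefer-Wolfowitz inequality, $|Y/(ny)-1|\le C(\log n/n)^{1/2}$ on $[0,m+\gamma]$. Stop all martingales when this first fails.

Take $k=k'=3\sqrt{\log n}$. The martingale bound gives, uniformly for $|t-m|\le k\sigma_n$,
$$M(m)-\int_0^m\frac{d\bar M}{ny}=O\Big(\frac{\log n}n\Big),\qquad M(t)-M(m)=O\Big\{\Big(\frac{\log n}n\Big)^{3/4}\Big\},$$
$$\int_0^t\frac{d\bar M}{Y^2}=O\Big(\frac{\sqrt{\log n}}{n^{3/2}}\Big).$$
The respective predictable variations are $O(n^{-2}\log n)$, $O(n^{-3/2}\sqrt{\log n})$ over the window, and $O(n^{-3})$.

The last bound gives $\hat v(t)/\beta^2=1+O\{(\log n/n)^{1/2}\}$. The Lipschitz condition gives $\Lambda(t)=\log2+\beta x+O(\log n/n)$.

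Finally, $-\int_0^md\bar M/(ny)$ is an average of $n$ independent bounded centered variables and has variance $\beta^2$. It can be coupled to within $O(\log n/n)$ of $\beta Z$, and $|Z|\le2\sqrt{\log n}$. Hence (S1) holds with $\delta=Cn^{-1/4}\log n$. ∎

### S1.3 Proof of (b)

Put $b_n=n^{-1/2}(\log n)^{-1/4}=o(\sigma_n)$ and $t_n=\nu_n-b_n$. Here
$$y(t)=S(t)G(t)\min\{1,(\nu_n-t)_+/a\}.$$
The expected number of events after $t_n$ is $O(nb_n^2)=o(1)$. With probability tending to one, no crossing occurs after $t_n$.

Since $ny(t_n)\asymp nb_n\to\infty$, Doob's inequality for the martingale $Y/(ny)$ gives $\sup_{t\le t_n}|Y/(ny)-1|=o_p(1)$. Fix $k>|x_0|$. Uniformly for $t\in[m-k\sigma_n,t_n]$,
$$\int_0^t\frac{d\Lambda}Y=\{1+o_p(1)\}\frac{2ah(m)}{nG(m)}\log\frac1{\nu_n-t}=\{1+o_p(1)\}\beta^2 .$$

The jumps of $M$ up to $t_n$ are at most $1/Y(t_n)=o_p(\beta)$. The martingale central limit theorem [3, Section II.5] shows that $Z_n=-M(t_n)/\beta$ is asymptotically standard normal.

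The predictable variation increases by $o_p(\beta^2)$ over $[m-k\sigma_n,t_n]$. By Lenglart's inequality, $M(t)-M(t_n)=o_p(\beta)$ uniformly there. The same inequality gives $\int d\bar M/Y^2=o_p(\beta^2)$, since its predictable variation is $o_p(\beta^4)$. Thus $\hat v(t)/\beta^2\to1$ in probability, uniformly on that interval.

So, with probability tending to one, the inequality (S1) holds with $Z=Z_n$, some $\delta\to0$, and $k'=(t_n-m)/\sigma_n\to x_0$. Letting $k\to\infty$ and noting that $P(Z+jz=x_0)=0$ completes the proof. ∎

## S2 Proof of Proposition 2

Put $\ell=z\sigma$. The density $p$ of $X$ is positive and real analytic, and $R$ is positive on a half-line. The observed distribution determines, almost everywhere on that half-line,
$$g(x)=\frac{p(x)R(x)}{P(A=1)},\qquad r(x)=P(B=1\mid X=x,A=1)=\frac{R(x+\ell)}{R(x)} .$$
By telescoping, $\prod_{k\ge1}r(x-k\ell)=R(x)/\lim_{u\to-\infty}R(u)$. Dividing $g$ by this product determines $p$ on the half-line up to a constant factor. Analytic continuation and $\int p=1$ determine $p$. Dividing characteristic functions then determines $\Pi$.

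For the second statement, let $X\sim\mathrm{Normal}(0,s^2)$ with $s>\sigma$, and let $\nu\sim\mathrm{Normal}(0,b^2)$. The residual of $X$ after regression on $X-\nu$ is normal and independent of $X-\nu$. Its variance is $s^2b^2/(s^2+b^2)$, which exceeds $\sigma^2$ for large $b$.

Given $A=1$, the variable $X$ therefore has distribution $\Pi'*\mathrm{Normal}(0,\sigma^2)$ for some $\Pi'$ with negative mean. The model with random effects distribution $\Pi'$ and $P(\nu=\infty)=P(\nu=-\infty)=1/2$ gives the same distribution of $(A,AX)$. ∎

## S3 Proof of Proposition 3

### S3.1 Preliminaries

Write $\eta_0$ for the true value and $Q=(N\epsilon^2)^{-1}\sum_i\rho_i$. With $W_i=(-\infty,\nu_i]$, we have $A_i=1\{X_i\in W_i\}$ and $B_i=1\{X_i+\ell_i\in W_i\}$. Apart from the bounds on the means and variances, this subsection uses only the following facts:

1. $W_i$ is an interval independent of $X_i$, and $c\epsilon\le\ell_i\le C\epsilon$.
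2. There are nonrandom intervals $I_i\subset[-C,C]$, of length at least $c$, with $\sum_iP(I_i\subset W_i)\ge cN$.

Under (B), we may take $I_i=[-2K-1,-2K]$.

*Curvature.* Let $d(\lambda,\lambda')$ be the Kullback-Leibler divergence between Bernoulli distributions with log odds $\lambda$ and $\lambda'$. Since $p_i(u-\ell_i)/p_i(u)=e^{\lambda_i(u;\eta_0)}$,
$$E\rho_i(\eta)-E\rho_i(\eta_0)=\int P(u\in W_i)\{p_i(u)+p_i(u-\ell_i)\}\,d\{\lambda_i(u;\eta_0),\lambda_i(u;\eta)\}\,du\ge0 . \tag{S2}$$
In particular, $E\nabla\rho_i(\eta_0)=0$.

On $I_i$, the density $p_i$ is bounded below and the log odds are bounded, so $d(\lambda,\lambda')\ge c(\lambda-\lambda')^2$. The function $\lambda_i/\ell_i$ is affine in $u$. Its slope and intercept form a uniformly bi-Lipschitz function of $\eta\in\mathcal E$. Restricting (S2) to $I_i$ and summing gives
$$EQ(\eta)-EQ(\eta_0)\ge c|\eta-\eta_0|^2 . \tag{S3}$$

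*Fluctuations.* With $\kappa(x)=\log\cosh(x/2)$,
$$\rho_i=(A_i+B_i)\log2+\frac{A_i-B_i}2\lambda_i(X_i)-\frac{B_i\ell_i^2}{2(\sigma_i^2+\tau^2)}+A_i\kappa\{\lambda_i(X_i)\}+B_i\kappa\{\lambda_i(X_i+\ell_i)\}. \tag{S4}$$

We have $|\kappa'(x)|\le|x|/4$, and the higher derivatives of $\kappa$ are bounded. The log odds in (S4) and their $\eta$-derivatives up to order four are at most $C\epsilon(1+|X_i|)$ in absolute value. Hence all derivatives of $\rho_i$ of orders one to four are bounded on $\mathcal E$ by
$$T_i=C(1+|X_i|)^4\{\epsilon^2+\epsilon|A_i-B_i|\}.$$

Given $W_i$, the event $A_i\ne B_i$ confines $X_i$ to a set of length at most $2\ell_i$. Since $(1+|x|)^{16}p_i(x)$ is bounded,
$$ET_i^r\le C\epsilon^{r+1},\qquad r=1,2,4. \tag{S5}$$
Each of these derivatives of $Q$ therefore has variance at most $C/(N\epsilon)$.

For a smooth function $g$ on $\mathcal E$, the fundamental theorem of calculus in each coordinate gives
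$$\sup g^2\le C\int_{\mathcal E}\{g^2+(\partial_1g)^2+(\partial_2g)^2+(\partial_1\partial_2g)^2\}.$$
Applying this to the derivatives of $Q-EQ$ yields
$$E\sup_{\mathcal E}|\nabla^k(Q-EQ)|^2\le\frac C{N\epsilon},\qquad k=1,2. \tag{S6}$$

### S3.2 Proof of (a)

Since $Q(\hat\eta)\le Q(\eta_0)$, inequality (S3) gives
$$c|\hat\eta-\eta_0|^2\le|\hat\eta-\eta_0|\sup_{\mathcal E}|\nabla(Q-EQ)| .$$
The result follows from (S6). ∎

### S3.3 Proof of (b)

Let $V=(N\epsilon^3)^{-1}\sum_i\mathrm{Var}\,\nabla\rho_i(\eta_0)$. Its eigenvalues are bounded above by (S5). We first bound them below.

For a unit vector $e$, put $q_i(u)=e^\top\nabla\lambda_i(u;\eta_0)/\ell_i$. This is an affine function whose coefficient vector has norm between $c$ and $C$. With $\pi_i=1/(1+e^{-\lambda_i})$,
$$e^\top\nabla\rho_i(\eta_0)=\ell_i\big[A_i\pi_i(X_i)q_i(X_i)-B_i\{1-\pi_i(X_i+\ell_i)\}q_i(X_i+\ell_i)\big]. \tag{S7}$$
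By passing to subsequences, it suffices to treat two cases.

*Case 1: $\epsilon$ is bounded away from zero.* Constants may now depend on this bound. When $A_i=B_i=1$, the bracket in (S7) is an analytic function of $X_i$. It is not identically zero, because its difference from $q_i(X_i)$ tends to zero as $X_i\to\infty$. By compactness of the parameters, its squared integral over any unit interval in a fixed bounded set is at least $c$. Applying this on the event $\{\nu_i\ge-2K,\ X_i+\ell_i\in I_i\}$ gives $e^\top Ve\ge c$.

*Case 2: $\epsilon\to0$.* On bounded sets, all the $q_i$ are within $O(\epsilon)$ of one affine function $q$ whose coefficient vector has norm at least $c$. Such a function is bounded away from zero on at least one of the two given intervals. When $\nu_i$ lies in that interval, the event $\nu_i-\ell_i<X_i\le\nu_i$ has conditional probability at least $c\epsilon$. On this event, (S7) has absolute value at least $c\epsilon$. Again $e^\top Ve\ge c$.

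Now $\sqrt{N\epsilon}\,\nabla Q(\eta_0)$ is a sum of independent centered vectors with total covariance $V$. By (S5), their fourth moments sum to at most $C/(N\epsilon)$. Lyapunov's theorem applies.

The matrix $H=E\nabla^2Q(\eta_0)$ has eigenvalues in $[c,C]$, by (S3) and (S5). The third derivatives of $EQ$ are bounded. By (a) and (S6), $\nabla^2Q=H+o_p(1)$ uniformly on the segment from $\eta_0$ to $\hat\eta$. Since $\hat\eta$ is interior with probability tending to one,
$$\sqrt{N\epsilon}\,(\hat\eta-\eta_0)=-H^{-1}\sqrt{N\epsilon}\,\nabla Q(\eta_0)+o_p(1).$$

The fourth moment bound also gives $(N\epsilon^3)^{-1}\sum_i\nabla\rho_i\nabla\rho_i^\top=V+o_p(1)$ at $\eta_0$. Moving to $\hat\eta$ changes this matrix by at most $C|\hat\eta-\eta_0|\sum_iT_i^2/(N\epsilon^3)=o_p(1)$. Thus $N\epsilon\hat\Sigma=H^{-1}VH^{-1}+o_p(1)$, and the result follows. ∎

### S3.4 Proof of (c)

Work on the event that all perturbations are at most $\delta\epsilon$. Let $\Delta_i$ be the largest resulting change in a first or second derivative of $\rho_i$ on $\mathcal E$.

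The log odds and their derivatives change by at most $C\delta\epsilon(1+|X_i|)$. In (S4), $\ell_i^2$ is replaced by the product of the two half-widths, which changes it by $O(\delta\epsilon^2)$. So $\Delta_i\le C\delta T_i$ if $A_i$ and $B_i$ are unchanged.

The indicators can change only if $X_i$ or $X_i+\ell_i$ is within $\delta\epsilon$ of $\nu_i$. In that case $\Delta_i\le C\epsilon(1+|X_i|)^4$. As in (S5),
$$\sum_i\Delta_i=O_p(N\epsilon^2\delta),\qquad \sum_i\Delta_i^2=O_p(N\epsilon^3\delta).$$

Hence $\nabla Q$ and $\nabla^2Q$ change uniformly by $O_p(\delta)=o_p\{(N\epsilon)^{-1/2}\}$. By the Cauchy-Schwarz inequality, the middle factor of the sandwich changes by $o_p(N\epsilon^3)$. The consistency argument of Section S3.2 and the expansions of Section S3.3 therefore remain valid. ∎

## S4 Proof of Proposition 4

### S4.1 Lower bounds

Take $\sigma_i=\epsilon$ and $\tau^2=1-\epsilon^2$, so that $s_i=1$ and $\ell=z\epsilon$. Put $b=z+1+\sqrt{2\log(48N)}$, and let $0<\delta\le1/(2b)$. Write $[x]_b$ for $x$ clipped to $[-b,b]$.

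We compare two models with identically distributed studies:
$$\theta=0,\qquad R^{(0)}(x)=\frac38-\frac{\arctan x}{4\pi};$$
$$\theta=\delta,\qquad R^{(1)}(x)=R^{(0)}(x)\exp\{\delta^2/2-\delta[x]_b\}.$$
Both functions are continuous and decreasing, with values in $[1/8,1]$. They define distributions on $[-\infty,\infty]$, and both models satisfy (A) and (B).

For $|x|\le b-z$ and $j=-1,0,1$,
$$\phi(x-\delta)R^{(1)}(x+j\ell)=e^{-j\delta\ell}\phi(x)R^{(0)}(x+j\ell). \tag{S8}$$
In either model, $P(|X|>b-z)\le\omega:=1/(48N)$.

We use Le Cam's two-point bound. If the data distributions are within total variation distance $1/2$, every estimator has mean squared error at least $\delta^2/16$ in one of the two models.

*Bound on $\mathcal R_0$.* By (S8) with $j=0$, the distributions of $(A,AX)$ are within total variation distance $2\omega$. For $N$ studies the distance is at most $1/24$. Taking $\delta=1/(2b)$ gives $\mathcal R_0\ge c/\log N$.

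*Bound on $\mathcal R$.* Reports with three, two, and one finite entries have the following subdensities in $x$:
$$p(x)R(x+\ell),\qquad p(x)\{R(x)-R(x+\ell)\},\qquad p(x)\{R(x-\ell)-R(x)\}.$$
In the first model, each is at least $c\ell\phi(x)/(1+x^2)$. By (S8), each differs between the models by at most $C\delta\ell\phi(x)$ when $|x|\le b-z$.

Since $(\sqrt f-\sqrt g)^2\le(f-g)^2/f$, this range contributes at most $C\delta^2\epsilon$ to the squared Hellinger distance $\int(\sqrt f-\sqrt g)^2$. The remaining values of $x$ contribute at most $2\omega$.

The report with no finite entry has probability at least $1/2$ in the first model. Its probability differs between the models by at most $C\delta\ell+\omega$. It therefore contributes at most $C\delta^2\epsilon+4\omega$.

For $N$ studies, the squared Hellinger distance is thus at most $CN\epsilon\delta^2+1/8$. Choose $\delta^2=c/(N\epsilon+\log N)$, with $c$ small enough that $\delta\le1/(2b)$ and this bound is at most $1/4$. The total variation distance is then at most $1/2$, which proves the lower bound.

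### S4.2 Upper bound

If $N\epsilon\ge\log N$, apply Proposition 3(a). If $N$ is bounded, the estimator 0 suffices. Suppose therefore that $N\epsilon<\log N$ and $N$ is large. With $s^2=\epsilon^2+\tau^2$, we then have $|s_i-s|\le C\epsilon^2=o(1/\log N)$.

For $j=1,2$, put $a_j=(j/2)\sqrt{\log N}$ and $k_j=\lceil N\Phi(-a_j)\rceil$. For large $N$, $k_j\ge N^{1/3}$. Let $\xi_j$ be the $k_j$th smallest reported median, and let $T(x)$ count the reported medians that are at most $x$. For $x\le\theta-K$,
$$\sum_iP(\nu_i\ge\theta-K)\,\Phi\Big(\frac{x-\theta}{s_i}\Big)\le ET(x)\le\sum_i\Phi\Big(\frac{x-\theta}{s_i}\Big).$$

Put $x_j^\pm=\theta-sa_j\pm s\log(3K)/a_j$. By Mills' ratio,
$$\Phi\{(x_j^\pm-\theta)/s_i\}/\Phi(-a_j)\to(3K)^{\pm1}$$
uniformly over $i$ and over the models considered. By (B), for large $N$ we have $ET(x_j^-)\le k_j/2$ and $ET(x_j^+)\ge2k_j$.

The variance of $T(x)$ is at most its mean. By Chebyshev's inequality, $\xi_j\in[x_j^-,x_j^+]$ for both $j$ with probability $1-O(N^{-1/3})$. On this event,
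$$|2\xi_1-\xi_2-\theta|\le C/\sqrt{\log N}.$$
Clip $2\xi_1-\xi_2$ to $[-K,K]$, and use 0 if it is undefined. This estimator has mean squared error at most $C/\log N$. ∎

## S5 Proof of Proposition 5

Put $\bar X_i=w_{i2}X_{i1}+w_{i1}X_{i2}$, so that $X_{ij}=\bar X_i+w_{ij}D_{ij}$ for $j=1,2$. The variables $\bar X_i-\mu_i$ and $D_{i1}$ are jointly normal, with covariance $w_{i2}\sigma_{i1}^2-w_{i1}\sigma_{i2}^2=0$. Hence $D_{i1}\sim\mathrm{Normal}(\theta,\sigma_i^2+\tau^2)$ is independent of $(\bar X_i,\nu_i)$.

Define the possibly empty intervals
$$W_{ij}=\big[\ell_{ij}-z\sigma_{ij},\ (\nu_i-\bar X_i)/w_{ij}\big].$$
Then $W_{ij}$ is independent of $D_{ij}$, and
$$A_{ij}=1\{D_{ij}\in W_{ij}\},\qquad B_{ij}=1\{D_{ij}+\ell_{ij}\in W_{ij}\}.$$
Also $c\epsilon\le\ell_{ij}\le C\epsilon$. Thus (S2) and (S5) hold for each $\rho_{ij}$, and (S6) holds for their sum.

The variable $\bar X_i-\mu_i$ has standard deviation at least $c\epsilon$ and is independent of $(\mu_i,\nu_i)$. It is below $-\ell_{i1}$ with probability at least $c$. If also $\nu_i\ge\mu_i+K^{-1}$, then $W_{i1}\supset[\ell_{i1},\ell_{i1}+K^{-1}]$. The terms with $j=1$ therefore give (S3), and the terms with $j=2$ add a nonnegative amount by (S2). Section S3.2 now gives the risk bound.

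For the normal limit, only the lower bound on $V$ needs checking. Suppose $\epsilon$ is bounded away from zero, and put $b_i=\ell_{i1}+z\sigma_{i2}$. Given $\nu_i\ge\mu_i$, the interval $W_{i1}$ contains $[b_i,b_i+1+\ell_{i1}]$ with probability bounded away from zero. If in addition $D_{i1}\in[b_i,b_i+1]$, then $A_{i1}=B_{i1}=1$ and $A_{i2}=B_{i2}=0$. On this event the score has the form (S7), so Case 1 of Section S3.3 applies. The rest of that section is unchanged. ∎
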